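# The Unmodified Wasserstein GAN Is Optimally Robust

Claude

*Autonomous unpublished manuscript*

**Abstract.** One outlier can make the Wasserstein distance arbitrarily large. For this reason the Wasserstein GAN (W-GAN) is usually trimmed, truncated or relaxed before it is applied to contaminated data. We prove that its minimizer needs none of these repairs. On any metric space, for any generator class and any contamination level $\epsilon<1/2$, the error of the unmodified W-GAN is bounded by its sampling error and the resilience of the generator class, wherever the outliers lie. The bound is minimax optimal for Lipschitz generators. For the Gaussian mean, every stationary point of the population objective has error $O(\epsilon)$ in every dimension, and for small $\epsilon$ its worst-case bias is below that of Tukey's median. The cause is that Lipschitz discriminators are closed under maxima and minima. Using a network class with a similar closure property, we obtain a W-GAN with unbounded discriminators that estimates a Gaussian mean and covariance at the minimax rate $\frac pn\vee\epsilon^2$.

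## 1 Introduction

Huber's contamination model describes independent observations
$$X_1,\dots,X_n\sim(1-\epsilon)G^*+\epsilon Q,\tag{1}$$
where the target $G^*$ belongs to a known class $\mathcal G$ and $Q$ is arbitrary. When $G^*=N(\theta,I_p)$, the minimax squared error for $\theta$ is of order $\frac pn\vee\epsilon^2$, and Tukey's median attains it [7]. Gao, Liu, Yao and Zhu [12] showed that total variation and Jensen–Shannon GANs attain it too. They asked whether a GAN built on the Wasserstein distance can be used for robust estimation, and what the landscapes of robust GANs look like.

The W-GAN [2], or minimum Kantorovich estimator [4, 5], is
$$\widehat G\in\operatorname*{argmin}_{G\in\mathcal G}W(\mathbb P_n,G),\qquad W(P,G)=\sup_{D\in\mathrm{Lip}}\,[E_PD-E_GD].\tag{2}$$
Here $\mathbb P_n$ is the empirical distribution and $\mathrm{Lip}$ is the class of $1$-Lipschitz functions.

There are good reasons to expect (2) to fail. The proofs in [12] and its successors [13, 23, 24] use bounded discriminators, so contamination perturbs the objective uniformly by $O(\epsilon)$. This is the classical argument for minimum distance estimators [10]. In (2) the perturbation is unbounded. Even after the data are restricted to a ball of radius $O(\sqrt p)$, it can be of order $\epsilon\sqrt p$. Wu, Ding, Huang and Yu [23] examined W-GAN under (1), in one and in many dimensions, and concluded that it may fail to be minimax optimal. Many robust substitutes for $W$ have since been proposed [3, 16, 18, 19, 21].

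We show that outliers can have a large effect on the *value* of (2) but only a small effect on its *minimizers*. Our contributions are the following.

1. We prove a reverse triangle inequality for $W$ under contamination, valid on every metric space (Theorem 2.1). We also show that a discriminator trained on contaminated data is nearly optimal for the clean data.
2. We deduce an error bound for (2) for every generator class and every $\epsilon<1/2$ (Theorem 3.1). It is minimax optimal for Lipschitz generators (Theorem 3.2). For regular families, including Gaussians with unknown mean and covariance, the contamination term is $O(\epsilon)$ in every dimension (Theorem 3.3).
3. For the Gaussian mean, all stationary points of the population objective lie within $O(\epsilon)$ of $\theta$, and gradient descent reaches this accuracy at a dimension-free linear rate. The bias is at most $2.4\epsilon+O(\epsilon^2)$, against $\sqrt{2\pi}\,\epsilon\approx2.51\epsilon$ for Tukey's median (Theorem 4.1 and Corollary 4.1).
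4. We give a class of unbounded networks with one hidden layer for which W-GAN attains the rate $\frac pn\vee\epsilon^2$ for the mean and covariance together, up to any fixed contamination level below $1/2$ (Theorem 5.1).

None of these estimators uses $\epsilon$.

The closest earlier result is due to Nietert, Cummings and Goldfeld [19]. They bound the risk of a minimum distance estimator by Wasserstein resilience, a notion that goes back to [22], after replacing $W$ by a partial transport distance indexed by $\epsilon$. We borrow their notion of resilience and show that the replacement is unnecessary. Contaminated generative models on a bounded domain are treated in [20], and W-GAN under perturbations that are small in $W$ itself is treated in [14]. When $\mathcal G$ consists of point masses, (2) is the geometric median and our inequality reduces to the usual argument for its breakdown point [15]. The phenomenon is also akin to error correction by $\ell_1$ minimization [6].

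Section 2 explains the mechanism, and Section 3 applies it to distribution estimation. Section 4 studies the landscape, and Section 5 treats network discriminators. Section 6 discusses limitations. The proofs are in Section 7.

**Notation.** The sample space $(\mathcal X,d)$ is a complete separable metric space. Distributions appearing inside $W$ have a finite first moment, so the supremum in (2) is attained. Results about samples need no assumption on $Q$. We call $D\in\mathrm{Lip}$ *$\xi$-optimal for $(P,G)$* if $(E_P-E_G)D\ge W(P,G)-\xi$, and *optimal* if $\xi=0$. We write $W_2$ for the quadratic Wasserstein distance and $\mathrm{TV}(P,G)=\sup_A|P(A)-G(A)|$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\mathcal I=\phi\circ\Phi^{-1}$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

## 2 Robust Estimation and W-GAN

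### 2.1 Patching Discriminators

One might fear that a discriminator occupied with distant outliers has no capacity left to compare the generator with the clean data. Lipschitz discriminators can do both at once.

**Proposition 2.1.** *Let $D,f\in\mathrm{Lip}$ and $h=f-D$.*

*(a) If $\psi:\mathbb R\to\mathbb R$ is nondecreasing and $1$-Lipschitz, then $D+\psi(h)\in\mathrm{Lip}$.*

*(b) If $D$ is $\xi$-optimal for $(P,G)$, then $\int\big(P(h>t)-G(h>t)\big)_+dt\le\xi$.*

*Proof.* The map $(a,b)\mapsto a+\psi(b-a)$ is nondecreasing in both arguments, and it increases by $c$ when both arguments increase by $c$. It is therefore $1$-Lipschitz for the maximum norm, which gives (a).

For (b), let $\psi'$ be the indicator of $\{t:P(h>t)>G(h>t)\}$. The integral equals $(E_P-E_G)\psi(h)$. This is the gain from replacing $D$ by $D+\psi(h)$, so it is at most $\xi$. ∎

Suppose $\psi$ clips its argument to an interval $[a,b]$. Up to an additive constant, the patched discriminator stays within $b-a$ of $D$ everywhere. It therefore loses at most $\epsilon(b-a)$ on the outliers, however far away they are. Yet it equals $f$ wherever $h\in[a,b]$. By concentration of measure, a short interval makes this happen on most of the clean data.

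### 2.2 A Reverse Triangle Inequality

The *resilience* of $G$ is the largest effect of deleting an $\epsilon$ fraction of its mass:
$$\rho_G(\epsilon)=\sup\{W(G,G'):G'\text{ a distribution with }G'\le G/(1-\epsilon)\}.$$
We set $\rho_{\mathcal G}(\epsilon)=\sup_{G\in\mathcal G}\rho_G(\epsilon)$.

**Theorem 2.1.** *Let $0<\epsilon<1/2$ and $\mathrm{TV}(P,G^*)\le\epsilon$. Let $G$ be any distribution, and put $\rho=\rho_{G^*}(\epsilon)+\rho_G(\epsilon)$.*

*(a) Every $\xi$-optimal discriminator for $(P,G)$ is $\frac{\xi+2\rho}{1-\epsilon}$-optimal for $(G^*,G)$.*

*(b)* $\;W(P,G)-W(P,G^*)\ge(1-2\epsilon)\,W(G^*,G)-2\rho.$

The triangle inequality bounds the left side of (b) from above by $W(G^*,G)$. Thus the contaminated objective is approximately the clean objective plus a constant, although that constant may be huge. Part (a) is the corresponding statement about training. For any parametrization of the generator, training on $P$ is an instance of training on $G^*$ with slightly suboptimal discriminators.

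## 3 Robust Distribution Estimation via W-GAN

### 3.1 Results for General Generators

Our first bound is deterministic. It therefore allows an adversary who inspects the clean sample, and it allows the model to be misspecified.

**Theorem 3.1.** *Let $0<\epsilon<1/2$. Suppose $X_1,\dots,X_n$ differ from $X_1^0,\dots,X_n^0$ in at most $\epsilon n$ positions. For any $G^*\in\mathcal G$, put $w_n=W(\frac1n\sum_i\delta_{X_i^0},G^*)$. Then the estimator (2) satisfies*
$$W(\widehat G,G^*)\le\frac{4\rho_{\mathcal G}(\epsilon)+2w_n}{1-2\epsilon}.$$

An optimization error $\xi$ in (2) only adds $\xi$ to the numerator.

Resilience cannot be avoided in general. If $G'\le G/(1-\epsilon)$, then $G$ is itself an $\epsilon$-contamination of $G'$. On a class containing both, no estimator can guarantee error below $W(G,G')/2$. For example, take the class of all distributions on $\mathbb R^p$ with resilience at most $r$. The pair $\delta_0$ and $(1-\epsilon)\delta_0+\epsilon\delta_x$, with $\|x\|=r/\epsilon$, forces error $r/2$. The contamination term of W-GAN is $4r/(1-2\epsilon)$.

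Now consider the standard generative model. Let $\mathcal G(k,L)$ be the set of laws of $g(Z)$, where $Z\sim N(0,I_k)$ and $g:\mathbb R^k\to\mathbb R^p$ is $L$-Lipschitz.

**Theorem 3.2.** *Let $k\ge3$ and $0<\epsilon\le\epsilon_0<1/2$. Under (1) with $G^*\in\mathcal G\subset\mathcal G(k,L)$, the estimator (2) satisfies*
$$W(\widehat G,G^*)\le L\Big(C_kn^{-1/k}+C\epsilon\sqrt{\log(1/\epsilon)}\Big)$$
*with probability at least $1-2e^{-cn^{1/5}}$, for every $Q$. The constants $c,C$ depend only on $\epsilon_0$, and $C_k$ depends only on $k$ and $\epsilon_0$.*

*Conversely, let $p>k$. For every estimator there are $G^*\in\mathcal G(k,L)$ and $Q$ for which its error is at least $L\big(c_kn^{-1/k}+c\epsilon\sqrt{\log(1/\epsilon)}\big)$ with probability at least $1/7$, where $c_k>0$ depends only on $k$.*

The contamination term depends on neither the ambient nor the latent dimension.

### 3.2 Results for Regular Families

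The logarithm disappears when $W$ and $W_2$ are comparable on the model.

**Theorem 3.3.** *Suppose that $\operatorname{Var}_Gf\le K^2$ and $W_2(G,G')\le\kappa W(G,G')$ for all $G,G'\in\mathcal G$ and $f\in\mathrm{Lip}$. In the setting of Theorem 3.1,*
$$W(\widehat G,G^*)\le\frac{64\kappa K\epsilon}{(1-2\epsilon)^2}+\frac{4w_n}{1-2\epsilon}.$$
*Every location family on $\mathbb R^p$ has $\kappa=1$. The class $\{N(\eta,\Gamma):\|\Gamma\|_{\rm op}\le M\}$ satisfies the assumptions with $K=\sqrt M$ and $\kappa=21$.*

In particular, W-GAN recovers a Gaussian with unknown mean and covariance with asymptotic $W_2$ error $O(\sqrt M\epsilon)$. This order is already necessary for the mean alone [7].

## 4 The Landscape of W-GAN

Let $P=(1-\epsilon)N(\theta,I_p)+\epsilon Q$ with $0<\epsilon<1/2$, and let $V(\eta)=W(P,N(\eta,I_p))$. A discriminator $D$ passes to the generator the gradient
$$v(\eta,D)=-E_{N(\eta,I_p)}\nabla D,\qquad\|v(\eta,D)\|\le1.$$
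We call $\eta$ *stationary* if $v(\eta,D)=0$ for some optimal $D$. Modulo constants, the optimal discriminators form a convex set that is compact under locally uniform convergence. Danskin's theorem therefore shows that every local minimizer of $V$ is stationary.

**Theorem 4.1.** *Let $\delta=\|\eta-\theta\|>0$, $u=(\eta-\theta)/\delta$ and $\bar\epsilon=-\log(1-\epsilon)$. If $D$ is $\xi$-optimal for $(P,N(\eta,I_p))$, then for every $t\in(0,\delta]$,*
$$u^Tv(\eta,D)\ge0.382-2.18\Big(\frac{\bar\epsilon}t+\frac t2\Big)^2-\frac{2\xi}t.\tag{3}$$
*If $D$ is optimal, then also*
$$u^Tv(\eta,D)\ge1-2\epsilon-2.6/\delta.\tag{4}$$

**Corollary 4.1.** *Put $r=100\epsilon/(1-2\epsilon)$. The following hold for all $p$ and $Q$.*

*(a) Every stationary point lies within $r$ of $\theta$.*

*(b) If $\epsilon\le0.05$, every stationary point satisfies*
$$\|\eta-\theta\|\le\tfrac5{12}-\sqrt{\tfrac{25}{144}-2\bar\epsilon}=2.4\epsilon+O(\epsilon^2).$$

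*(c) Let $0<a\le(1-2\epsilon)/7$, $R_0\ge\|\eta_0-\theta\|$ and $R_j=R_0(1-a^2/4)^j$. Set $\eta_{j+1}=\eta_j-\frac{aR_j}2v(\eta_j,D_j)$, where $D_j$ is optimal at $\eta_j$. Then $\|\eta_j-\theta\|\le r+R_j$ for all $j$.*

For $p\ge2$, Tukey's median has maximum bias $\Phi^{-1}\big(\frac{1+\epsilon}{2(1-\epsilon)}\big)=\sqrt{2\pi}\,\epsilon+O(\epsilon^2)$ and breakdown point $1/3$ [8]. Every local minimizer of W-GAN thus has a smaller worst-case bias for small $\epsilon$, and remains bounded for all $\epsilon<1/2$. Far from $\theta$ the gradient does not vanish, and it points in a useful direction. By contrast, distant outliers caused the training of TV-GAN to fail in [12].

Inequality (3) also applies to samples. Let $\epsilon$ be the realized fraction of outliers, and let $w$ be the $W$-distance between $N(\theta,I_p)$ and the empirical law of the inliers. A discriminator that is optimal for $\mathbb P_n$ is $2w$-optimal for the mixture in which this empirical law is replaced by $N(\theta,I_p)$. If $\epsilon+w\le0.01$, the choice $t=40(\epsilon+w)$ makes the right side of (3) positive. Hence all empirical stationary points lie within $40(\epsilon+w)$ of $\theta$.

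## 5 Network Discriminators

For a $p$-dimensional Gaussian, $w_n$ is small only when $n$ is at least exponential in $p$. To obtain the rate $p/n$ we must shrink the discriminator class while keeping the ability to patch. Linear discriminators lose this ability, and they return the sample mean. Consider instead
$$\mathcal D=\Big\{D(x)=\log\big(1+\|Ax+b\|^2\big):\ m\ge1,\ A\in\mathbb R^{m\times p},\ \|A\|_F\le1,\ b\in\mathbb R^m\Big\}.$$
These networks have one hidden layer, and a QR decomposition of $[A,b]$ shows that width $p+1$ suffices. They are $1$-Lipschitz and unbounded, so a single outlier can still make the objective arbitrarily large. Stacking two hidden layers with weights $\sqrt s$ and $\sqrt{1-s}$ shows that
$$D_1,D_2\in\mathcal D,\ s\in[0,1]\quad\Longrightarrow\quad\log\big(se^{D_1}+(1-s)e^{D_2}\big)\in\mathcal D.\tag{5}$$
Thus $\mathcal D$ is closed under soft maxima. Define
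$$(\widehat\theta,\widehat\Sigma)\in\operatorname*{argmin}_{\eta\in\mathbb R^p,\ 0\preceq\Gamma\preceq MI_p}\ \sup_{D\in\mathcal D}\Big[\frac1n\sum_{i=1}^nD(X_i)-E_{N(\eta,\Gamma)}D\Big].\tag{6}$$

**Theorem 5.1.** *Fix $M>0$ and $\epsilon_0<1/2$. There are $c,C>0$, depending only on $M$ and $\epsilon_0$, with the following property. Assume (1) with $G^*=N(\theta,\Sigma)$, $\|\Sigma\|_{\rm op}\le M$, $\epsilon\le\epsilon_0$ and $p\le cn$. Then, for every $\theta$ and $Q$,*
$$\|\widehat\theta-\theta\|^2+\|\widehat\Sigma-\Sigma\|_{\rm op}^2\le C\Big(\frac pn\vee\epsilon^2\Big)$$
*with probability at least $1-2e^{-c(p+n\epsilon^2)}$.*

This is the minimax rate for both parameters [7]. No preprocessing of the data is needed, and no weight constraint shrinks with $n$ or $\epsilon$.

## 6 Discussions

**Closure in place of boundedness.** Bounded discriminators are robust because outliers cannot change the objective much. The classes studied here are robust because outliers change the objective by nearly the same amount at all competing generators. This is consistent with experiments in which W-GAN reproduces outliers: a generator class that can place mass $\epsilon$ at a remote point has large resilience. Our results say that constraining the generator is enough.

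**Limitations and future projects.** With the full class $\mathrm{Lip}$, the contamination term is dimension-free but the sampling term is not. Our results therefore do not predict good behavior of (2) for high-dimensional Gaussians at moderate sample sizes. Theorem 5.1 covers that regime, but only for global minimizers. Corollary 4.1 counts generator steps and assumes optimal discriminators, so we make no claim of polynomial running time; see [9] for efficient algorithms. For heavy-tailed elliptical laws, Lipschitz functions need not concentrate, and our bounds need not be dimension-free.

The constant $2.4$ is not optimized, and other estimators are also known to improve on the bias of Tukey's median [1]. We do not know whether W-GAN attains the constant $\sqrt{\pi/2}$ of the univariate median in every dimension.

## 7 Proofs

### 7.1 Some Auxiliary Lemmas

**Lemma 7.1.** *For every $f\in\mathrm{Lip}$ there is $T\ge0$ such that $\epsilon T+E_G(f-E_Gf-T)_+\le\rho_G(\epsilon)$.*

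*Proof.* Assume $E_Gf=0$. Choose $q\in\mathbb R$ and $w:\mathcal X\to[0,1]$ with $E_Gw=\epsilon$, $w=1$ on $\{f>q\}$ and $w=0$ on $\{f<q\}$. Let $G'=(1-w)G/(1-\epsilon)$. Then
$$m:=\epsilon q+E_G(f-q)_+=E_G[wf]=-(1-\epsilon)E_{G'}f\le(1-\epsilon)\rho_G(\epsilon).$$
If $q\ge0$, take $T=q$. If $q<0$, then $m\ge(1-\epsilon)|q|$, because $f\le q$ under $G'$. Hence $E_Gf_+\le m+\epsilon|q|\le m/(1-\epsilon)$, and $T=0$ works. ∎

**Lemma 7.2.** *Any two Gaussian distributions on $\mathbb R^p$ satisfy $W_2\le21W$.*

*Proof.* By continuity we may assume that both are nonsingular. First let both be centered. The $W_2$-optimal coupling is then $Y=SX$ with $S\succ0$, and
$$W_2^2=E\|(S-I)_+X\|^2+E\|(S^{-1}-I)_+Y\|^2,$$
where $(\cdot)_+$ is the positive part of a symmetric matrix.

Put $A=(S-I)_+$, $s^2=E\|AX\|^2$ and $R=\sqrt{12}\,s$, and suppose $s>0$. The function
$$f(x)=\inf_y\{y^TAy/2+R\|x-y\|\}$$
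is convex and $R$-Lipschitz. Its subgradients lie in the range of $A$, and $Ax$ is a subgradient at $x$ whenever $\|Ax\|\le R$. Consequently
$$f(Y)-f(X)\ge\|AX\|^2-2\|AX\|^2\,\mathbb I\{\|AX\|>R\}\ge\|AX\|^2-2\|AX\|^4/R^2.$$
Since $E\|AX\|^4\le3s^4$, we obtain $RW\ge s^2/2$, and so $s\le7W$. The second term of $W_2^2$ is bounded symmetrically. Thus $W_2\le10W$ in the centered case.

In general, the means differ by at most $W$, and the centered laws are within $W$-distance $2W$. Hence $W_2\le W+20W$. ∎

**Lemma 7.3.** *Let $X_1,\dots,X_n$ be i.i.d. $N(\theta,\Sigma)$ with $\|\Sigma\|_{\rm op}\le M$ and $n\ge p$. With probability at least $1-\alpha$,*
$$\sup_{D\in\mathcal D}\Big|\frac1n\sum_iD(X_i)-ED\Big|\le C_M\sqrt{\frac{p+\log(1/\alpha)}n}.$$

*Proof.* The class is translation invariant, so take $\theta=0$. Split $Ax$ into its components along $b$ and orthogonal to $b$. Up to an additive constant, $D(x)$ then equals
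$$H(t,q,\beta)=\log\frac{1+(t+\beta)^2+q}{1+\beta^2},\qquad t=z^Tx,\quad q=x^TBx,$$
where $\beta=\|b\|$, $\|z\|\le1$, $B\succeq0$ and $\operatorname{tr}B\le1$.

We have $|\partial_tH|\le1$ and $|\partial_qH|\le1$. Since $1+\beta^2\le2(1+t^2)(1+(t+\beta)^2)$, we also have
$$(1+\beta^2)|\partial_\beta H|=\frac{2|t-t\beta^2-\beta(t^2+q)|}{1+(t+\beta)^2+q}\le C(1+\|x\|^4).$$
So $H$ is $C(1+\|x\|^4)$-Lipschitz in $\arctan\beta$. Partition the range of $\arctan\beta$ into $p^2$ equal intervals. This splits $\mathcal D$ into $p^2$ subclasses.

We use the vector contraction inequality [17]. It states that if $|a_i(s)-a_i(s')|\le\|b_i(s)-b_i(s')\|$ for all $i,s,s'$, then
$$E\sup_s\sum_i\sigma_ia_i(s)\le\sqrt2\,E\sup_s\sum_{i,j}\sigma_{ij}b_{ij}(s),$$
where the $\sigma$'s are independent random signs. Together with symmetrization, it bounds each expected one-sided supremum over a subclass by a constant times
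$$\frac1nE\Big\|\sum_i\sigma_iX_i\Big\|+\frac1nE\Big\|\sum_i\sigma_iX_iX_i^T\Big\|_{\rm op}+\frac1{np^2}E\Big|\sum_i\sigma_i(1+\|X_i\|^4)\Big|.$$
Each term is at most $C_M\sqrt{p/n}$. For the first and last, compute second moments. For the middle one, apply Bernstein's inequality on a $1/4$-net of the unit sphere.

Because $\mathcal D\subset\mathrm{Lip}$, each supremum is an $n^{-1/2}$-Lipschitz function of the sample. Gaussian concentration and a union bound over the $2p^2$ suprema finish the proof. ∎

### 7.2 Proofs of Main Theorems

**Proof of Theorem 2.1.** Write $W^*=W(G^*,G)$, and let $f$ be optimal for $(G^*,G)$. For $D\in\mathrm{Lip}$, put
$$h=f-D,\qquad\Delta=(E_{G^*}-E_G)h=W^*-(E_{G^*}-E_G)D\in[0,2W^*].$$
Given $T,T'\ge0$, let $\psi$ clip to $[a,b]$, where $a=E_Gh-2T'$ and $b=E_{G^*}h+2T$. Then $b-a=\Delta+2T+2T'$. Write
$$\chi(s)=s-\psi(s)=(s-b)_+-(a-s)_+.$$

By Proposition 2.1, $D+\psi(h)\in\mathrm{Lip}$. Also $(E_P-E_{G^*})\psi(h)\ge-\epsilon(b-a)$. Therefore
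$$W(P,G)\ge(E_P-E_G)D+(1-\epsilon)\Delta-\mathcal E,\tag{7}$$
where
$$\mathcal E=2\epsilon(T+T')+(E_{G^*}-E_G)\chi(h).$$
If $D$ is optimal for $(P,G^*)$, then $(E_P-E_G)D=W(P,G^*)+W^*-\Delta$. Since $\Delta\le2W^*$, inequality (7) then gives
$$W(P,G)-W(P,G^*)\ge(1-2\epsilon)W^*-\mathcal E.\tag{8}$$

For any $D$, we have $(E_{G^*}-E_G)\chi(h)\le E_{G^*}(h-b)_++E_G(a-h)_+$. Choose $T$ by applying Lemma 7.1 to $h/2$ under $G^*$, and choose $T'$ by applying it to $-h/2$ under $G$. This gives $\mathcal E\le2\rho$. Now (7) yields (a), and (8) yields (b). ∎

**Proof of Theorem 3.1.** Let $J$ be uniform on $\{1,\dots,n\}$, and couple it with $Y\sim G^*$ so that $E\,d(X_J^0,Y)=w_n$. Define $Y'=Y$ if $X_J=X_J^0$, and $Y'=X_J$ otherwise. The law $P$ of $Y'$ satisfies $\mathrm{TV}(P,G^*)\le\epsilon$ and $W(P,\mathbb P_n)\le w_n$. By the definition of $\widehat G$,
$$W(P,\widehat G)-W(P,G^*)\le2w_n.\tag{9}$$
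Theorem 2.1(b) completes the proof. ∎

**Proof of Theorem 3.2.** *Upper bound.* Let $G\in\mathcal G(k,L)$ and $G'\le G/(1-\epsilon)$. Write $G=(1-\epsilon)G'+\epsilon H$, so that $H\le G/\epsilon$. For $f\in\mathrm{Lip}$ with $E_Gf=0$, Jensen's inequality and Gaussian concentration give $e^{sE_Hf}\le e^{s^2L^2/2}/\epsilon$ for all $s>0$. Optimizing over $s$ and using $-E_{G'}f=\frac{\epsilon}{1-\epsilon}E_Hf$, we find
$$\rho_G(\epsilon)\le2L\epsilon\sqrt{2\log(1/\epsilon)}.$$

For $k\ge3$, the empirical measure of $n$ draws from $N(0,I_k)$ has expected $W$-error at most $C_kn^{-1/k}$ [11]. This error is an $n^{-1/2}$-Lipschitz function of the draws. Hence $w_n\le L(C_k+1)n^{-1/k}$ with probability at least $1-e^{-n^{1/3}/2}$.

By Hoeffding's inequality, the fraction of outliers is at most $\epsilon_1=\epsilon+c_1n^{-2/5}$ with probability at least $1-e^{-2c_1^2n^{1/5}}$. Take $c_1=(1/2-\epsilon_0)/2$ and apply Theorem 3.1 at level $\epsilon_1$. The claim follows because $\epsilon_1\sqrt{\log(1/\epsilon_1)}\le\epsilon\sqrt{\log(1/\epsilon)}+Cn^{-1/3}$.

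*Lower bound in $\epsilon$.* The minimax error is monotone in $\epsilon$, so assume $2\epsilon\le\Phi(-2)$. Define $t\ge1$ by $\Phi(-t-1)=2\epsilon$. Let $w$ equal $1$ on $[-t,t]$, vanish outside $[-t-1,t+1]$, and be linear in between. Put $F=\Phi-\epsilon w$.

On the support of $w$, each of $\phi$, $\Phi$ and $1-\Phi$ is at least $2\epsilon$. So $F$ is a distribution function with $F'\ge\phi/2$. Concavity and symmetry of $\mathcal I$ also give $\mathcal I(F)\le2\phi$. It follows that $F^{-1}\circ\Phi$ is $4$-Lipschitz. After scaling by $L/4$, the laws $F$ and $\Phi$, placed on a line, both belong to $\mathcal G(k,L)$.

Their total variation distance is $\epsilon$, so they have a common $\epsilon$-contamination. Their $W$-distance is $\frac L4\epsilon\int w\ge L\epsilon t/2$, and $t\asymp\sqrt{\log(1/\epsilon)}$. Under one of them, any estimator errs by half this distance with probability at least $1/2$.

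*Lower bound in $n$.* Take $Q=G^*$. Divide $[0,1]^k$ into $N=m^k$ equal cubes, with $m=\lceil n^{1/k}\rceil$. Let $b_j(z)$ be the distance from $z$ to the complement of the $j$th cube. For $\omega\in\{\pm1\}^N$, let $G_\omega$ be generated by
$$g_\omega(z)=\tfrac L{\sqrt2}\Big(z,\sum_j\omega_jb_j(z)\Big).$$
Testing with the distance to the support of $G_{\omega'}$ gives $W(G_\omega,G_{\omega'})\ge c_kLm^{-k-1}\|\omega-\omega'\|_1$.

Each cube contains no latent sample point with probability at least $1/2$. Under a uniform prior on $\omega$, any decoder therefore misses each sign with probability at least $1/4$. It then misses at least $N/8$ signs with probability at least $1/7$. Decoding an estimator to its nearest $G_\omega$ gives the bound $c_kLn^{-1/k}$. The larger of the two lower bounds is at least half their sum. ∎

**Proof of Theorem 3.3.** Use (8) with the distribution $P$ from (9), with $G=\widehat G$, and with $T=T'=8\kappa K/(1-2\epsilon)$. Let $(X,Y)$ be a $W_2$-optimal coupling of $G^*$ and $G$. Since $h$ is $2$-Lipschitz,
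$$\chi(h(X))-\chi(h(Y))\le2d(X,Y)\big(\mathbb I\{h(X)>b\}+\mathbb I\{h(Y)<a\}\big).$$
By Chebyshev's inequality, each of the two events has probability at most $K^2/T^2$. The Cauchy–Schwarz inequality gives
$$\mathcal E\le4\epsilon T+\frac{4\kappa KW^*}T=\frac{32\kappa K\epsilon}{1-2\epsilon}+\frac{1-2\epsilon}2W^*.$$
Combining this with (8) and (9) proves the bound.

In a location family, both $W$ and $W_2$ equal the distance between the location parameters. The Gaussian case follows from the Gaussian Poincaré inequality and Lemma 7.2. ∎

**Proof of Theorem 4.1.** Choose coordinates with $\eta=0$ and $\theta=-\delta e_1$. Let $\gamma=N(0,I_p)$ and $\gamma_t=N(-te_1,I_p)$. Put $f(x)=D(x)+x_1$. Since $\|\nabla D\|\le1$, almost everywhere
$$0\le\partial_1f\le2,\qquad\|\nabla f\|^2\le2\,\partial_1f.\tag{10}$$
Also $u^Tv(\eta,D)=1-E_\gamma\partial_1f$, so we need upper bounds on $E_\gamma\partial_1f$.

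*Step 1: sublevel sets.* Define
$$A_c=\{f\le c\},\qquad F(c)=\gamma(A_c),\qquad N(c)=-E_\gamma[x_1\mathbb I_{A_c}].$$
Apply Proposition 2.1(b) with the competitor $-x_1$. Since $P\ge(1-\epsilon)\gamma_\delta$, the function $e(c)=\big((1-\epsilon)\gamma_\delta(A_c)-F(c)\big)_+$ has integral at most $\xi$.

As $f$ is nondecreasing in $x_1$, we have $\gamma_t(A_c)\le\gamma_\delta(A_c)$. When $F(c)>0$, Jensen's inequality gives
$$F(c)\exp\Big(\frac{tN(c)}{F(c)}-\frac{t^2}2\Big)\le\gamma_t(A_c)\le\frac{F(c)+e(c)}{1-\epsilon}.$$
Take logarithms and put $\lambda=\bar\epsilon/t+t/2$. Then
$$N(c)\le\lambda F(c)+e(c)/t.\tag{11}$$
This also holds when $F(c)=0$.

*Step 2: isoperimetry.* Let $s_0=\Phi(1/2)$, $S=\{c:F(c)\le s_0\}$ and $J=E_\gamma[\mathbb I_S(f)\,\partial_1f]$. Gaussian integration by parts gives $J=\int_SN(c)\,dc$.

Set $w=\lambda\mathbb I_SF/\mathcal I(F)$, with $w=0$ where $F=0$. By the Gaussian isoperimetric inequality, $A_c$ has Gaussian perimeter at least $\mathcal I(F(c))$. The coarea formula, Cauchy–Schwarz and (10) now yield
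$$\int_S\lambda F=\int w\,\mathcal I(F)\le E_\gamma\big[w(f)\|\nabla f\|\big]\le\sqrt{2BJ}\le B+J/2,$$
where $B=E_\gamma[w(f)^2\,\mathbb I\{\nabla f\ne0\}]$. Together with (11), this gives $J\le2B+2\xi/t$.

The gradient of $f$ vanishes almost everywhere on each level set of positive measure. So, on $\{\nabla f\ne0\}$, the variable $F(f)$ agrees almost surely with the randomized probability integral transform of $f$, which is uniform on $[0,1]$. Using $\partial_1f\le2$ where $f\notin S$, we conclude that
$$E_\gamma\partial_1f\le2\lambda^2\int_0^{s_0}\frac{s^2}{\mathcal I(s)^2}\,ds+2(1-s_0)+\frac{2\xi}t.$$

At $s=\Phi(z)$ the integrand is $(\Phi(z)/\phi(z))^2$, which increases with $z$. The entries below are rounded upward.

| $z$ | $-1$ | $-0.5$ | $0$ | $0.25$ | $0.5$ |
|---|---|---|---|---|---|
| $(\Phi/\phi)^2$ | 0.43 | 0.77 | 1.58 | 2.40 | 3.86 |
| increment of $\Phi$ | 0.159 | 0.150 | 0.192 | 0.099 | 0.093 |

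The upper Riemann sum is below $1.09$, and $1-s_0<0.309$. This proves (3).

*Step 3: proof of (4).* Let $(X,Y)$ be a $W$-optimal coupling of $P$ and $\gamma$. Adjoin an indicator $I$ with $EI=1-\epsilon$, such that $X\sim\gamma_\delta$ given $I=1$.

Almost surely, $D(X)-D(Y)=\|X-Y\|$ and $D$ is differentiable at $Y$. Thus $\nabla D(Y)=(X-Y)/\|X-Y\|$ whenever $X\ne Y$. In all cases,
$$f(X)-f(Y)=\|X-Y\|\,\partial_1f(Y).$$
We have $E_{\gamma_\delta}f\le E_\gamma f$ and $\operatorname{Var}_\gamma f\le4$. Hence
$$E\big[I\|X-Y\|\partial_1f(Y)\big]\le E\big[I(E_\gamma f-f(Y))\big]\le\tfrac12E_\gamma|f-E_\gamma f|\le1.$$
Moreover $\delta-\|X-Y\|\le(X_1+\delta)-Y_1$, so $E[I(\delta-\|X-Y\|)_+]\le2\phi(0)<0.8$. By (10), $\delta\,E[I\partial_1f(Y)]\le2.6$. The event $I=0$ contributes at most $2\epsilon$ to $E_\gamma\partial_1f$, and (4) follows. ∎

**Proof of Corollary 4.1.** Suppose $\delta\ge r$ and $D$ is optimal. If $\epsilon\le0.05$, then (3) with $t=6\epsilon$ gives $u^Tv\ge0.15$. If $\epsilon>0.05$, then (4) gives $u^Tv\ge0.48(1-2\epsilon)$. In both cases $u^Tv\ge(1-2\epsilon)/7$, which proves (a).

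The number $t$ displayed in (b) solves $\bar\epsilon/t+t/2=5/12$. Since $2.18\,(5/12)^2<0.382$, inequality (3) rules out stationary points with $\delta\ge t$.

For (c), write $\delta_j=\|\eta_j-\theta\|$ and $s=aR_j/2$, and assume $\delta_j\le r+R_j$. If $\delta_j<\max(r,R_j/2)$, then $\delta_{j+1}\le r+R_j/2+s\le r+R_{j+1}$. Otherwise $s\le a\delta_j$, and
$$\delta_{j+1}^2\le\delta_j^2-2as\delta_j+s^2\le(\delta_j-as/2)^2.$$
Again $\delta_{j+1}\le r+R_{j+1}$, and induction completes the proof. ∎

**Proof of Theorem 5.1.** Let $\epsilon_n$ be the fraction of outliers, and let $r_n$ be the supremum in Lemma 7.3 computed on the inliers. Condition on the outlier labels and use that lemma together with Hoeffding's inequality. For small enough $c$, with the stated probability,
$$\epsilon_n\le(\epsilon_0+1/2)/2,\qquad\epsilon_n+r_n\le C\big(\epsilon+\sqrt{p/n}\big).$$
We work on this event. Let $G=N(\eta,\Gamma)$ be any feasible generator whose objective value in (6) is no larger than that of $G^*$.

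*Step 1: patching.* Fix $\zeta>0$, and let $D_0\in\mathcal D$ come within $\zeta$ of the supremum in (6) at $G^*$. For $f\in\mathcal D$ and $t\in\mathbb R$, put $h=f-D_0+t$ and $\psi(s)=\log(1+e^s)$. By (5), the function
$$D=D_0+\psi(h)=f+t+\psi(-h)$$
belongs to $\mathcal D$ up to an additive constant. Since $\psi(h)=D-D_0$ is nonnegative, we may drop the outliers from its average:
$$E_{\mathbb P_n}\psi(h)\ge(1-\epsilon_n)E_{G^*}\psi(h)-2r_n.$$
By the choice of $G$, we have $(E_{\mathbb P_n}-E_G)D\le(E_{\mathbb P_n}-E_{G^*})D_0+\zeta$. Rearranging gives
$$(E_{G^*}-E_G)f\le\zeta+2r_n+\epsilon_nE_{G^*}\psi(h)+(E_G-E_{G^*})\psi(-h).\tag{12}$$
The bounds below are uniform in $D_0$, so we may let $\zeta\to0$ in them.

*Step 2: the mean stays bounded.* If $X\sim N(\mu,S)$ with $\|S\|_{\rm op}\le M$, then every $D\in\mathcal D$ satisfies
$$E|D(X)-D(\mu)|\le E\|A(X-\mu)\|\le\sqrt M.$$
Let $d_0=\sup_{D\in\mathcal D}[D(\theta)-D(\eta)]$. It is finite and at least $\log(1+\|\eta-\theta\|^2)$. By reflection, it is unchanged when $\theta$ and $\eta$ are exchanged.

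Choose $t$ so that $h(\eta)=0$. Then $h(\theta)\le2d_0$. Use $0\le\psi(s)\le s_++1$ in (12) and take the supremum over $f$. This gives
$$(1-2\epsilon_n)d_0\le2r_n+6\sqrt M+2.$$
Hence $\|\eta-\theta\|\le\delta_0$, where $\delta_0$ depends only on $M$ and $\epsilon_0$.

*Step 3: a discriminator for the clean problem.* Let $\delta=\|\eta-\theta\|\vee\|\Gamma-\Sigma\|_{\rm op}$. Let $E_s$ denote expectation under the Gaussian whose mean and covariance interpolate linearly from those of $G^*$ to those of $G$. For smooth $\Psi$ with bounded first and second derivatives,
$$(E_G-E_{G^*})\Psi=\int_0^1E_s\Big[(\eta-\theta)^T\nabla\Psi+\tfrac12\langle\Gamma-\Sigma,\nabla^2\Psi\rangle\Big]ds.\tag{13}$$
Choose a unit vector $u$ with $|u^T(\eta-\theta)|\vee|u^T(\Gamma-\Sigma)u|=\delta$. Let $\ell(y)=\log(1+y^2)$ and $f(x)=\ell(au^T(x-\theta)+b)$.

The pair $(\ell'(b),\ell''(b))$ equals $(\pm0.8,\,0.96)$ at $b=\pm1/2$ and $(\pm0.8,\,-0.24)$ at $b=\pm2$. All four sign patterns occur. Both derivatives are Lipschitz, and $E_s|u^T(X-\theta)|\le\delta_0+\sqrt M$. So, for a small $a\in(0,1]$ depending only on $\delta_0$ and $M$, the expectations of $\ell'$ and $\ell''$ in (13) are within $0.1$ of their values at $b$. Choose $b$ so that both terms in (13) are nonpositive. Then
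$$(E_{G^*}-E_G)f\ge c_0\delta,\qquad c_0=0.07a^2.$$

*Step 4: conclusion.* Use this $f$ in (12), and choose $t$ so that $h(\theta)=T\ge0$. Members of $\mathcal D$ satisfy $\|\nabla D\|\le1$ and $\|\nabla^2D\|_*\le2$. Therefore
$$\|\nabla[\psi(-h)]\|\le2e^{-h},\qquad\|\nabla^2[\psi(-h)]\|_*\le8e^{-h}.$$
Gaussian concentration gives $E_se^{-h}\le\exp(-T+2\delta_0+2\sqrt M+2M)$. Fix the constant $T$ so that this is at most $c_0/12$. By (13), the last term of (12) is then at most $c_0\delta/2$. Also $E_{G^*}\psi(h)\le T+2\sqrt M+1$. Hence
$$c_0\delta/2\le2r_n+\epsilon_n(T+2\sqrt M+1),$$
which gives $\delta\le C(\epsilon+\sqrt{p/n})$. ∎
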